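# One Vector, Many Directions: Sharp Approximation Laws for Polynomially Tied Point-to-Manifold Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Matching Unit (GMU) of order $k$ measures the distance from its input to a learned flat. In the tied form introduced by Ghosh and Motani, the flat is spanned by the entrywise powers $w,w^2,\dots,w^k$ of one vector $w\in\mathbb R^d$, so the order grows at no cost in parameters. We ask how well such a unit can reconstruct data from an $r$-dimensional subspace. We determine the worst-case error exactly, for every $r$ and $k$, as the value of a constrained quantization problem on projective space. It follows that for large $r$, $k$ tied powers are worth about $2\ln k$ free weight rows. For a random subspace of fixed dimension $r$, with $k\to\infty$ and $k/d\to\alpha<1-1/r$, we prove that the optimal error is $k^{-2/(r-1-r\alpha)+o(1)}$. The exponent diverges at $\alpha=1-1/r$, and above that value reconstruction is exact with high probability. Equivalently, we obtain the sharp exponent for least-squares fitting of random points by one real polynomial curve.

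## 1 Introduction

A linear GMU [Ghosh and Motani, 2026] outputs a decreasing function of $\min_\theta\|x-b-W^T\theta\|^2$, where $W\in\mathbb R^{k\times d}$. It is designed for classes that lie near low-dimensional subspaces, and its theory treats the rows of $W$ as free. The main tabular results of that paper use a much smaller family, $W=[w,w^2,\dots,w^k]$. Its single-layer experiments (Table 18) also find that accuracy in this family tends to rise with $k$, although no parameters are added.

A tied unit cannot choose its subspace freely, since it has $d$ weights while the $r$-dimensional subspaces form a family of dimension $r(d-r)$. It can only use a high order and try to pass close to the data. How much does a power of $w$ buy, compared with a free row?

**Curve Fitting.** Write a basis of the data subspace as a $d\times r$ matrix and read its rows as $d$ points in $\mathbb R^r$. Fitting a tied unit is then the same as passing a polynomial curve of degree $k$ near these points. The weight $w_i$ is the time at which the curve visits point $i$.

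**Two Regimes.** When $d$ is much larger than $k$, the curve cannot attend to individual points and must fill space. We show that in the worst case it then acts exactly like a codebook of lines through the origin. When $k$ is proportional to $d$, the curve can exploit chance alignments among the points. For random subspaces, this improves the exponent of the error continuously, until the error vanishes.

## 2 Contributions

- **Exact Worst-Case Error (Section 4):** We identify the worst-case error of a tied unit for all $r$ and $k$. This gives a closed form for $r=2$, the sharp asymptotic constant for every fixed $r$, and the $2\ln k$ law for large $r$.
- **Scaling Law for Random Subspaces (Section 5):** We prove matching upper and lower exponents for every ratio $k/d$ below $1-1/r$, and exact reconstruction above it. We also show that the $2\ln k$ law holds for random subspaces.

All proofs are in the Appendix.

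## 3 Tied GMUs as Polynomial Curves

Throughout, $2\le r\le d$ and $k\ge1$.

**Definition 3.1 (Tying Error).** For $w\in\mathbb R^d$ let $V_k(w)=\operatorname{span}(w,w^2,\dots,w^k)$, with entrywise powers. For an $r$-dimensional subspace $U\subset\mathbb R^d$, let
$$\mathcal E_k(U)=\inf_{w\in\mathbb R^d}\mathbb E\,\operatorname{dist}^2\big(X,V_k(w)\big),$$
where $X$ is uniform on the unit sphere of $U$. The *effective order* on $U$ is $r(1-\mathcal E_k(U))$.

This is the least mean reconstruction error of a tied unit without input normalization. A bias cannot reduce it, because $X$ is centered. A free unit of order $j\le r$ has least error $1-j/r$, and hence effective order $j$.

Let $\mathcal P_k$ be the space of polynomial curves $p:\mathbb R\to\mathbb R^r$ with $\deg p\le k$ and $p(0)=0$. For $A\in\mathbb R^{d\times r}$ with rows $a_i$, put
$$F_k(A)=\inf_{p\in\mathcal P_k,\;w\in\mathbb R^d}\ \sum_{i=1}^d|a_i-p(w_i)|^2 .$$

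**Proposition 3.2.** *If $A$ has column span $U$ and singular values in $[s_-,s_+]$, with $s_->0$, then*
$$\frac{F_k(A)}{r s_+^2}\le\mathcal E_k(U)\le\frac{F_k(A)}{r s_-^2}.$$
*Moreover, $U\subset V_k(w)$ if and only if some $p\in\mathcal P_k$ satisfies $p(w_i)=a_i$ for all $i$.*

Curves fitted to separate groups of rows can be merged at additive cost.

**Proposition 3.3 (Gluing).** *Let $p_1,\dots,p_s$ be polynomial curves with $\deg p_g<\kappa_g$, where $\kappa_g\ge1$, and let $k=\sum_g\kappa_g$. For $0<\delta<1$ put $\delta_g=\delta^{1/(\kappa_g-1/2)}$. There is $p^\delta\in\mathcal P_k$, depending linearly on $(p_1,\dots,p_s)$, such that for every $g$,*
$$p^\delta(g+\delta_g u)\to p_g(u)\quad\text{coefficientwise in }u\text{ as }\delta\to0 .$$

## 4 Worst-Case Subspaces: Tied GMUs as Quantizers

Let $\mathcal E^*_{r,k}$ be the supremum of $\mathcal E_k(U)$ over all $d$ and all $r$-dimensional $U\subset\mathbb R^d$. For $S\subset\mathbb R^r$, define the distortion $D(S)=\mathbb E\operatorname{dist}^2(\theta,S)$, where $\theta$ is uniform on the unit sphere.

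**Definition 4.1 (Realizable Codebook).** A union of lines through the origin is *$k$-realizable* if it equals $\bigcup_{j=1}^L\mathbb R\,q(t_j)$, where $1\le L\le k$, the $t_j$ are distinct reals, and $q$ is a polynomial curve of degree at most $k-L$ with every $q(t_j)\ne0$.

Each line uses one degree, and the remaining degrees pay for a curve through the directions of the lines.

**Theorem 4.2.** *For all $r\ge2$ and $k\ge1$,*
$$\mathcal E^*_{r,k}=\inf\{D(\mathcal L):\mathcal L\text{ is }k\text{-realizable}\}.$$

Let $v_r$ be half the surface area of the unit sphere in $\mathbb R^r$. Let $J_m$ be the quadratic quantization constant in dimension $m$ (see the Appendix), so that $J_1=1/12$ and $J_2=5/(18\sqrt3)$.

**Corollary 4.3 (Exchange Rates).**

*(a) For every $r\geq 2$, the worst-case effective orders at $k=1,2,3$ are $1$, $1$ and $1+2/\pi$.*

*(b) For $k\ge2$,*
$$\mathcal E^*_{2,k}=\frac12-\frac{k-1}{2\pi}\sin\frac{\pi}{k-1}.$$

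*(c) For fixed $r$ and $k\to\infty$, $\mathcal E^*_{r,k}\sim J_{r-1}(v_r/k)^{2/(r-1)}$. In particular, $\mathcal E^*_{3,k}\sim 5\pi/(9\sqrt3\,k)$.*

*(d) The worst-case effective order is at most $2\ln k+2$. It equals $(2+o(1))\ln k$ when $k\to\infty$ and $\ln k=o(r)$.*

*Remark 4.4.* Tying has no curse of ambient dimension: order $O_r(\varepsilon^{-(r-1)/2})$ gives error $\varepsilon$ on every $r$-dimensional subspace, however large $d$ is. The necessary order is exponential in the latent dimension instead.

## 5 Random Subspaces: A Continuum of Exponents

We now let $U$ be the column span of a $d\times r$ matrix with independent standard Gaussian entries. Ghosh and Motani draw the generative weights of their sparse linear experiment in this way.

**Theorem 5.1.** *Fix $r\ge2$. Let $d\to\infty$ and $k\to\infty$, with $k/d\to\alpha$.*

*(i) If $0\le\alpha<1-1/r$, then in probability*
$$\frac{\ln\mathcal E_k(U)}{\ln k}\longrightarrow-\frac{2}{r-1-r\alpha}.$$

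*(ii) If $\alpha>1-1/r$, then with probability tending to one there is $w\in\mathbb R^d$ with $U\subset V_k(w)$.*

For a random plane, the error is about $k^{-2}$ when $k\ll d$, about $k^{-4}$ at $k=0.25d$, and about $k^{-10}$ at $k=0.4d$. It is zero once $k/d$ stays above $1/2$ by a fixed margin. The lower bound holds non-asymptotically.

**Proposition 5.2.** *There is an absolute constant $C$ such that, whenever $\nu:=r-1-rk/d>0$,*
$$\mathbb P\Big(\mathcal E_k(U)\ge(C^rk)^{-2/\nu}\Big)\ge1-2e^{-d}.$$

The logarithmic law of Corollary 4.3(d) is also typical. Its lower bound holds for every subspace, and its upper bound extends as follows.

**Proposition 5.3.** *Fix $r$ and $k$, and let $d\to\infty$. With probability tending to one, the effective order on $U$ is at most $2\ln k+2+o(1)$.*

*Remark 5.4.* Ghosh and Motani also use a variant with an extra constant row. Every vector in $\operatorname{span}(\mathbf 1,w,\dots,w^k)$ is a limit of vectors in $V_{k+1}(w+T\mathbf 1)$ as $T\to\infty$. The error of that variant therefore lies between $\mathcal E_{k+1}(U)$ and $\mathcal E_k(U)$, and it obeys the same asymptotic laws.

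## 6 Summary of Related Work

Ghosh and Motani [2026] evaluate tied weights empirically but give no approximation bounds for them. Curve fitting with free parameter values underlies principal curves [Hastie and Stuetzle, 1989]. Space-filling curves have been used to trade network size for latent dimension [Bailey and Telgarsky, 2018].

The closest mathematical work is on geometric interpolation. Höllig and Koch [1996] conjectured that a curve of degree $k$ in $\mathbb R^r$ can interpolate $k+1+\lfloor(k-1)/(r-1)\rfloor$ nearby points of a smooth curve, and Kozak [2022] treats the plane under convexity conditions. The threshold $1-1/r$ in Theorem 5.1 agrees with their parameter count. Our points are scattered and may be visited in any order, and we neither use nor prove that conjecture. Itenberg, Kharlamov and Shustin [2003] prove the existence of real *rational* plane curves through the expected number of generic points. These works concern exact interpolation. We know of no earlier determination of the least-squares exponent below the threshold, or of the identity in Theorem 4.2.

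Several tools are borrowed. Gluing is an elementary analogue of smoothing combs of rational curves [Kollár, Miyaoka and Mori, 1992]. Our cube count follows the methods of Warren [1968] and Vitushkin (see Yomdin and Comte [2004]), with a component bound of the kind proved by Basu and Rizzie [2018]. The upper bound in Theorem 5.1 uses the fractional form of the Rödl nibble due to Kahn [1996].

## 7 Conclusion and Limitations

Powers of one weight vector add real capacity, at a rate that can be computed. In high ambient dimension a tied unit is, in the worst case, a quantizer, and $k$ powers replace only about $2\ln k$ free rows. When the order is proportional to the dimension, the error on random subspaces falls with an exponent that grows without bound.

**Limitations:** We study the best reconstruction by one unit. We do not analyze training or classification accuracy, and we report no experiments. Our constructions use tightly clustered weights and can be very ill-conditioned. The supremum in Theorem 4.2 ranges over all $d$, and we do not determine the worst case when $k$ is proportional to $d$. Theorem 5.1 leaves open the subpolynomial factor and the width of the transition.

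# Appendix: Proofs of Theoretical Results

We use the following known results.

- **Quantization** [Gruber, 2004; Kloeckner, 2012]. On a compact Riemannian $m$-manifold of volume $v$, the least mean squared distance from a uniform point to a set of $L$ points is $(J_m+o(1))(v/L)^{2/m}$ as $L\to\infty$.
- **Two-group Bézout bound** [Morgan and Sommese, 1987]. A system of $M+d$ polynomial equations, each of degree at most $a$ in $M$ variables and at most $b$ in the other $d$, has at most $\binom{M+d}{d}a^Mb^d$ nonsingular solutions.
- **Rounding** [Kahn, 1996]. For every $B\ge2$ and $\eta>0$ there is $\delta>0$ with the following property. Give nonnegative weights to the edges of a $B$-uniform hypergraph. Suppose the weight through each vertex is at most $1$ and the weight through each pair of vertices is at most $\delta$. Then some matching has size at least $1-\eta$ times the total weight.
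- **Rice's bound** [Davies, 1977]. If $u(t)$ is a smooth curve of length $\ell$ on the unit sphere and $g$ is standard Gaussian, then $\mathbb P(\sup_t|g\cdot u(t)|>x)\le(1+\ell/\pi)e^{-x^2/2}$ for $x\ge0$.
- **Crofton's formula.** The length of a spherical curve is $\pi$ times its mean number of intersections with a random hyperplane through the origin. Hence, for a nonzero polynomial curve $p$, the curve $p/|p|$ has total length at most $\pi\deg p$.

## Proof of Proposition 3.2

The $d\times r$ matrices with all columns in $V_k(w)$ are exactly those with rows $p(w_i)$ for some $p\in\mathcal P_k$. This proves the last claim. It also gives $F_k(A)=\inf_w\|(I-P_w)A\|_F^2$, where $P_w$ is the orthogonal projection onto $V_k(w)$.

Write $A=A_0S$, where $A_0$ has orthonormal columns and $S$ has the singular values of $A$. Since $r\,\mathcal E_k(U)=\inf_w\|(I-P_w)A_0\|_F^2$, both inequalities follow. □

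## Proof of Proposition 3.3

Define $p^\delta$ by $k+1$ Hermite conditions: $p^\delta(0)=0$, and $p^\delta(t)-p_g((t-g)/\delta_g)$ vanishes to order $\kappa_g$ at $t=g$, for $g=1,\dots,s$. The prescribed derivatives are $O(\delta_g^{1-\kappa_g})=O(1/\delta)$. The nodes do not depend on $\delta$, so all coefficients of $p^\delta$ are $O(1/\delta)$.

The difference $p^\delta(g+\delta_gu)-p_g(u)$ consists of Taylor terms of order at least $\kappa_g$. Its coefficients are therefore $O(\delta_g^{\kappa_g}/\delta)=O(\delta_g^{1/2})$. □

## Proof of Theorem 4.2

Write $D^*$ for the infimum in the statement.

**1. Upper Bound.** Let $\mathcal L$ be realized by $q$ and $t_1,\dots,t_L$. Translate the parameter so that $t_1=0$, and put $\omega(t)=\prod_j(t-t_j)$. The curve $p=M\omega q$ lies in $\mathcal P_k$, and
$$p(t_j+u/M)\to u\,\omega'(t_j)\,q(t_j)\qquad(M\to\infty).$$
So these curves approach every point of $\mathcal L$.

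Let $A$ have orthonormal columns spanning $U$. For every orthogonal matrix $O$ we obtain $F_k(A)\le\sum_i\operatorname{dist}^2(a_i,O\mathcal L)$. Averaging over $O$ gives $F_k(A)\le\|A\|_F^2D(\mathcal L)=rD(\mathcal L)$. Hence $\mathcal E^*_{r,k}\le D^*$.

**2. Straight Curves.** For $\Lambda>1$, call a nonzero $p\in\mathcal P_k$ *$\Lambda$-straight* if two conditions hold on the set $T=\{t:\Lambda^{-1}<|p(t)|<\Lambda\}$: the function $|p|$ has no critical point, and $p/|p|$ has total length at most $1/\Lambda$.

*Claim.* For every $\eta>0$ and all large $\Lambda$, each $\Lambda$-straight curve satisfies $D(p(\mathbb R))\ge D^*-\eta$.

Suppose instead that $p_n$ is $\Lambda_n$-straight, $\Lambda_n\to\infty$, and $D(p_n(\mathbb R))<D^*-\eta$. We pass to subsequences freely.

On each component of $T$, the function $|p_n|$ runs monotonically between $\Lambda_n^{-1}$ and $\Lambda_n$. Each component thus contains exactly one solution $s_{n,j}$ of $|p_n|=1$. There are between $1$ and $2k$ solutions. We may assume that their number is constant and that $p_n(s_{n,j})\to c_j$. On the $j$th component, the direction of $p_n$ converges uniformly to $c_j$.

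Relabel so that $\mathbb Rc_1,\dots,\mathbb Rc_L$ are the distinct lines obtained, and let $\mathcal L$ be their union. The part of $p_n(\mathbb R)$ in the ball of radius $2$ lies within $o(1)$ of $\mathcal L$. Since $0\in p_n(\mathbb R)$, only this part affects distances from unit vectors. Therefore
$$D(\mathcal L)\le D^*-\eta. \tag{1}$$
Steps 3 and 4 show that the lines of $\mathcal L$ are limits of the lines of $k$-realizable codebooks. By continuity of $D$, this contradicts (1).

**3. Disjoint Discs.** For $j\le L$, let $\tau_{n,j}$ be the endpoint of the $j$th component at which $|p_n|=\Lambda_n^{-1}$. Put $\psi_{n,j}(u)=\tau_{n,j}+(s_{n,j}-\tau_{n,j})u$.

The polynomials $p_n\circ\psi_{n,j}$ have degree at most $k$ and are bounded by $1$ on $[0,1]$. We may assume that they converge coefficientwise. The limit maps $[0,1]$ into $\mathbb Rc_j$, so it equals $h_j(u)c_j$ for a scalar polynomial $h_j$ with $h_j(0)=0$ and $h_j(1)=1$.

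Choose $R\ge1$ so that all complex roots of all the $h_j$ lie in $|u|<R$. Define the complex discs $\Delta_{n,j}=\psi_{n,j}(\{|u|\le2R\})$.

These discs are disjoint for large $n$. Indeed, if $\Delta_{n,i}$ meets a disc $\Delta_{n,j}$ that is at least as large, then $\Delta_{n,i}\subset\psi_{n,j}(\{|u|\le6R\})$. On this set $p_n$ is within $o(1)$ of $\mathbb Cc_j$. But $s_{n,i}\in\Delta_{n,i}$, and $p_n(s_{n,i})\to c_i\notin\mathbb Cc_j$.

**4. Removing One Degree per Line.** Choose $y\in\mathbb R^r$ with $y\cdot c_j\neq0$ for all $j$. Put
$$f_n=y\cdot p_n,\qquad G_n=p_n/f_n,\qquad e_j=c_j/(y\cdot c_j).$$
On $R\le|u|\le2R$, the function $f_n\circ\psi_{n,j}$ has no zero for large $n$, and $G_n\circ\psi_{n,j}\to e_j$ uniformly. By Hurwitz's theorem, $f_n$ has a root in each disc. Factor $f_n=\omega_n\tilde f_n$, where the monic polynomial $\omega_n$ collects all roots in the discs, with multiplicity. Then $\deg\omega_n\ge L$.

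Let $\Pi_{n,j}$ be the sum of the principal parts of $G_n$ in $\Delta_{n,j}$. For $|u|\ge2R$, Cauchy's formula gives
$$\Pi_{n,j}(\psi_{n,j}(u))=\frac1{2\pi i}\oint_{|z|=R}\frac{G_n(\psi_{n,j}(z))-e_j}{u-z}\,dz .$$
Thus $\Pi_{n,j}\to0$ uniformly outside the interior of $\Delta_{n,j}$. Define
$$q_n=\tilde f_n\Big(G_n-\sum_j\Pi_{n,j}\Big)=\frac{p_n}{\omega_n}-\tilde f_n\sum_j\Pi_{n,j}.$$

The first expression has no pole in the discs, and the second has none outside them. So $q_n$ is a polynomial. It is real because the discs are symmetric under conjugation. The second expression is $O(|t|^{k-L})$ at infinity, so $\deg q_n\le k-L$.

At the distinct real points $t_{n,j}=\psi_{n,j}(2R)$, we have $q_n(t_{n,j})/\tilde f_n(t_{n,j})\to e_j$. The lines $\mathbb Rq_n(t_{n,j})$ therefore form $k$-realizable codebooks and converge to the lines $\mathbb Rc_j$. This proves the Claim.

**5. A Subspace with Many Scales.** Fix $\eta>0$ and an integer $\Lambda\ge2$ for which the Claim holds. Choose a finite multiset $\Theta$ of unit vectors on which every $2$-Lipschitz function has average within $\eta$ of its spherical mean. Symmetrizing under signed permutations preserves this property and makes $\sum_{\Theta}\theta\theta^T$ a multiple of $I$.

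For each $s=1,\dots,S$ and each $\theta\in\Theta$, give $A$ exactly $\Lambda^{4s}$ rows equal to $\Lambda^{-2s}\theta$. Then $A^TA=(S|\Theta|/r)I$. Squared distance to a set containing $0$ is $2$-Lipschitz on the sphere. Proposition 3.2 therefore gives, for the column span $U$,
$$\mathcal E_k(U)\ge\inf_{p\in\mathcal P_k}\frac1S\sum_{s=1}^SD\big(\Lambda^{2s}p(\mathbb R)\big)-\eta .$$

If $p=0$, every term equals $1$. Otherwise consider the sets $\{t:\Lambda^{-1}<\Lambda^{2s}|p(t)|<\Lambda\}$, which are disjoint for different $s$. The polynomial $|p|^2$ has fewer than $2k$ critical points, and $p/|p|$ has length at most $\pi k$. Hence $\Lambda^{2s}p$ is $\Lambda$-straight for all but at most $2k+\pi k\Lambda$ values of $s$. Letting $S\to\infty$ gives $\mathcal E^*_{r,k}\ge D^*-2\eta$. □

## Proof of Corollary 4.3

Let $Q_r(L)$ be the least distortion of $L$ arbitrary lines through the origin. By Lagrange interpolation, any $\lceil k/2\rceil$ lines are $k$-realizable. Thus
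$$Q_r(k)\le\mathcal E^*_{r,k}\le Q_r(\lceil k/2\rceil). \tag{2}$$
If $\mathcal L$ has unit directions $u_j$ and $g\sim\mathcal N(0,I_r)$, then
$$r(1-D(\mathcal L))=\mathbb E\max_j(g\cdot u_j)^2. \tag{3}$$

**(a)** Taking $L=k$ forces $q$ to be constant. So only single lines are realizable for $k\le2$, and at most two arbitrary lines for $k=3$. For one line, (3) equals $1$. For two lines it equals
$$1+\tfrac12\,\mathbb E\big|\big(g\cdot(u_1+u_2)\big)\big(g\cdot(u_1-u_2)\big)\big|=1+\tfrac1\pi|u_1+u_2||u_1-u_2| .$$
The maximum is $1+2/\pi$, attained at orthogonal directions.

**(b)** After a rotation, any $k-1$ lines in the plane are realized by $q(t)=(1,t)$, while $L=k$ gives only one line. Hence $\mathcal E^*_{2,k}=Q_2(k-1)$. An angular gap $\varphi$ between consecutive lines contributes $(\varphi-\sin\varphi)/(2\pi)$ to $D$. This function is convex on $[0,\pi]$ and the gaps sum to $\pi$, so equal gaps are optimal.

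**(c)** The distance from a unit vector to a line is the sine of their distance in $\mathbb{RP}^{r-1}$, which has volume $v_r$. Adding a fixed finite set of lines makes all these angles as small as we wish. The quantization theorem therefore gives $Q_r(L)\sim J_{r-1}(v_r/L)^{2/(r-1)}$, and (2) gives the lower bound.

For the upper bound, put $\delta=k^{-1/(r-3/2)}$. The boundary of $[-1,1]^r$ lies within distance $\delta$ of a union of $O(\delta^{-(r-2)})$ segments. By Proposition 3.3, it lies within $2\delta$ of a polynomial curve $q$ of degree $e=O(\delta^{-(r-2)})=o(k)$.

Take an optimal family of $k-e$ lines. Rotate each by an angle $O(\delta)$ so that they are spanned by values of $q$ at distinct parameters. The result is $k$-realizable, and $\sqrt D$ has changed by $O(\delta)=o(k^{-1/(r-1)})$.

**(d)** A union bound in (3) gives the upper bound
$$\int_0^\infty\min(1,ke^{-s/2})\,ds=2\ln k+2. \tag{4}$$

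For the lower bound, use (2) with lines spanned by $\lceil k/2\rceil$ independent standard Gaussian vectors $g_j$. Fix a unit vector $\theta$. With probability tending to one, $\max_j(\theta\cdot g_j)^2=(2+o(1))\ln k$. Since $\ln k=o(r)$, we also have $\max_j|g_j|^2=(1+o(1))r$. So the mean of $r(1-D(\mathcal L))$ over these codebooks is at least $(2-o(1))\ln k$. □

## Proof of Proposition 5.2

Put $N=rd$, $M=rk$ and $m=M+d$, so that $N-m=\nu d>0$. Define $\Phi:\mathbb R^m\to\mathbb R^N$ by $\Phi(p,w)=(p(w_i))_{i\le d}$. Then $F_k(A)$ is the squared distance from $A$ to $\operatorname{im}\Phi$.

**1. Counting Components.** Let $Z\subset\mathbb R^m$ be obtained by prescribing the values of some coordinates of $\Phi$. We show that $Z$ has at most $4^mk^d$ connected components.

Write $Z=\{Q=0\}$, where $Q$ is the sum of squares of the defining equations. It has degree at most $2$ in $p$ and at most $2k$ in $w$. The algebraic set $Z$ has finitely many components $Z_j$. Let $K_j$ be the compact set of points of least norm in $Z_j$. Choose bounded open sets $O_j\supset K_j$ whose closures are disjoint and meet no other component.

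At each point of $\partial O_j$, either $Q>0$ or the norm exceeds its value on $K_j$. By compactness, for large $\tau$ the function $H(z)=\tau Q(z)+|z|^2$ is strictly larger on $\partial O_j$ than on $K_j$. This remains true for $H(z)-y\cdot z$ when $y$ is small.

By Sard's theorem we may take $y$ to be a regular value of $\nabla H$. Then each $O_j$ contains a local minimum, which is a nonsingular solution of $\nabla H=y$. The Bézout bound allows at most $\binom md2^M(2k)^d\le4^mk^d$ such solutions.

**2. Counting Cubes.** Tile $\mathbb R^N$ by closed cubes of side $\varepsilon\le1$. The projection of $\operatorname{im}\Phi$ to any $m+1$ coordinates has measure zero. So we may shift the grid so that no face of codimension greater than $m$ meets $\operatorname{im}\Phi$.

Call a cube *occupied* if it contains a point of $\operatorname{im}\Phi$ of norm at most $5\sqrt N$. In each occupied cube choose a minimal face $f$ that meets $\operatorname{im}\Phi$. The image misses the relative boundary of $f$. Hence some component of $\Phi^{-1}(\operatorname{aff}f)$ is mapped entirely into the relative interior of $f$. The flat $\operatorname{aff}f$ and this component determine $f$, and $f$ lies in at most $2^N$ cubes.

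The flat is specified by a set of $j\le m$ coordinates and a grid point in $\mathbb R^j$ of norm at most $6\sqrt N$. In any dimension, a ball of radius $R$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi|x|^2}dx=1$. There are therefore at most $2^N\varepsilon^{-m}e^{49\pi N}$ such flats. By Step 1, the number of occupied cubes is at most $C_1^Nk^d\varepsilon^{-m}$, with $C_1$ absolute.

**3. Gaussian Volume.** By the standard Gaussian singular value bound, the largest singular value of $A$ is at most $4\sqrt d$ with probability at least $1-e^{-2d}$. In that case $\|A\|_F\le4\sqrt N$.

If also $F_k(A)<N\varepsilon^2$, then $A$ is within $2\varepsilon\sqrt N$ of the center of an occupied cube. A ball of this radius has Gaussian measure at most $\varepsilon^Ne^{4\pi N}$. So the two events occur together with probability at most
$$C_2^Nk^d\varepsilon^{N-m}=(C_2^r\,k\,\varepsilon^\nu)^d ,$$
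with $C_2\ge1$ absolute.

Take $\varepsilon=(eC_2^rk)^{-1/\nu}$. With probability at least $1-2e^{-d}$, Proposition 3.2 gives $\mathcal E_k(U)\ge\varepsilon^2/16$. Since $\nu\le r$, the result holds with $C=4eC_2$. □

## Proof of Theorem 5.1

Proposition 5.2 gives the lower bound on the error in (i), and Corollary 4.3(c) gives the upper bound when $\alpha=0$. Assume now that $\alpha>0$. We partition most rows of $A$ into blocks of constant size, each close to a curve of low degree, and then glue these curves.

**1. Dimension of a Block.** Fix integers $B>\kappa\ge2$. For a polynomial curve $p$ of degree less than $\kappa$ and $u\in\mathbb R^B$, put $\Psi(p,u)=(p(u_i))_{i\le B}$. Let $\Psi_J$ retain the points indexed by $J$, where $|J|=j$. We claim that at a generic $(p,u)$, the differential of every $\Psi_J$ has rank at least $rj-\rho_j$, where
$$\rho_j=\max\{0,\ (r-1)j-r\kappa+2\}.$$

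Rank is detected by polynomial minors, so one example for each $J$ suffices. Take the $u_i$ distinct. If $j\le\kappa$, Lagrange interpolation gives full rank. Otherwise put $c=j-\kappa$ and $\omega(t)=\prod_{i\in J}(t-u_i)$.

We have $\sum_{i\in J}h(u_i)/\omega'(u_i)=0$ whenever $\deg h\le j-2$. By counting dimensions, the vectors orthogonal to all variations in $p$ are therefore exactly $(y(u_i)/\omega'(u_i))_{i\in J}$, where $y$ is a polynomial curve of degree less than $c$. Such a vector is also orthogonal to the variations in $u$ exactly when $y\cdot p'$ vanishes at all $j$ nodes. Since $\deg(y\cdot p')\le j-3$, this means that $y\cdot p'=0$ identically.

Choose $p_l'(t)=t^{\min\{(l-1)c,\,\kappa-2\}}$ for $l=1,\dots,r$. The image of $y\mapsto y\cdot p'$ is then the space of polynomials of degree less than $\min\{rc,j-2\}$. Its kernel has dimension $\max\{0,rc-j+2\}=\rho_j$, as claimed.

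**2. Parameters.** For (i), fix $0<\beta<1/(r-1-r\alpha)$ and put $\varepsilon=d^{-\beta}$. Take $\kappa=\lceil\alpha B\rceil-1$, with $B$ so large that $\kappa\ge2$ and $\beta\rho_B<B-1$. The affine function $j\mapsto j-1-\beta((r-1)j-r\kappa+2)$ is positive at $j=2$ and at $j=B$. Hence
$$d^{1-j}\varepsilon^{-\rho_j}\to0\qquad(2\le j\le B). \tag{5}$$

For (ii), choose $B>\kappa\ge2$ with $\kappa/B<\alpha$ and $\rho_B=0$. Then every $\rho_j$ is zero. We put $\varepsilon=0$ and read $\varepsilon^{-\rho_j}$ as $1$, so (5) still holds.

In both cases fix $0<\eta<1/4$ with $\kappa/B+4\eta<\alpha$. Constants below may depend on these choices, but not on $d$.

**3. A Distribution on Good Blocks.** Choose a generic point as in Step 1. Take a small closed ball $\Omega$ around it on which, for each $J$, some $rj-\rho_j$ coordinates of $\Psi_J$ form part of a smooth coordinate system. Scaling $p$ does not change the ranks, so we can also make $\sup_\Omega|\Psi|$ as small as we wish.

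Independently draw $(p,u)$ uniformly from $\Omega$, vectors $\xi_i$ uniformly from $[-1,1]^r$, and a standard Gaussian vector $z$ conditioned on $|z|\le R$. Put
$$x_i=z+p(u_i)+\varepsilon\xi_i,\qquad i=1,\dots,B, \tag{6}$$
and permute these points uniformly at random. Let $f_j$ be the joint density of $j$ of them, taken to vanish outside its compact support. Let $h_j=f_j/\gamma^{\otimes j}$, where $\gamma$ is the standard Gaussian density on $\mathbb R^r$. We can arrange that, for large $d$,
$$h_j\le C\varepsilon^{-\rho_j},\qquad h_1\le1+\eta. \tag{7}$$

For the first bound, the selected coordinates of $\Psi_J$ have a bounded joint density. This settles the case $\varepsilon=0$. For $\varepsilon>0$, it shows that $\Psi_J$ lies in any given cube of side $2\varepsilon$ with probability $O(\varepsilon^{rj-\rho_j})$. Adding the noise thus gives density $O(\varepsilon^{-\rho_j})$. Translation by $z$ and permutation preserve the bound, and $\gamma$ is bounded below on the fixed compact range of the $x_i$.

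For the second bound, suppose that $|p(u_i)+\varepsilon\xi_i|\le\sigma\le1$ always. Then $h_1\le e^{(R+1)\sigma}/\int_{|x|\le R}\gamma$. Choose $R$ large and then $\sigma$ small.

**4. A Fractional Packing of the Rows.** For each $B$-subset $e\subset\{1,\dots,d\}$, let $a_e$ be the corresponding rows of $A$, and put
$$t(e)=(1-2\eta)\,h_B(a_e)\Big/\binom{d-1}{B-1}.$$
The total weight has mean $(1-2\eta)d/B$. If $|e\cap e'|=j\ge1$, then
$$\mathbb E\,h_B(a_e)h_B(a_{e'})=\mathbb E\,h_j^2\le\sup h_j ,$$
and there are $O(d^{2B-j})$ such ordered pairs. By (5) and (7),
$$\Sigma:=\mathbb E\sum_{|e\cap e'|\ge2}t(e)t(e')=O\Big(\sum_{j=2}^Bd^{2-j}\varepsilon^{-\rho_j}\Big)=o(d).$$
Pairs with $j=1$ contribute $O(d)$, and disjoint pairs are independent. So the total weight has variance $O(d)$.

Let $\lambda_i$ and $\lambda_{ii'}$ be the weights through a vertex and through a pair. By (7),
$$\bar\lambda_i:=\mathbb E[\lambda_i\mid a_i]=(1-2\eta)h_1(a_i)\le1-\eta .$$
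Edges that meet only in $i$ have independent weights given $a_i$. Hence
$$\sum_i\mathbb E(\lambda_i-\bar\lambda_i)^2\le B\Sigma,\qquad\sum_{i<i'}\mathbb E\lambda_{ii'}^2\le B^2\Sigma .$$

Take $\delta=\delta(B,\eta)$ from the rounding theorem. Delete all edges through a vertex with $\lambda_i>1$ or through a pair with $\lambda_{ii'}>\delta$. In the first case $\lambda_i-\bar\lambda_i\ge\eta\lambda_i$, so $\lambda_i\le\eta^{-2}(\lambda_i-\bar\lambda_i)^2$. In the second case $\lambda_{ii'}\le\lambda_{ii'}^2/\delta$. The expected deleted weight is therefore $o(d)$.

With probability tending to one, weight at least $(1-3\eta)d/B$ remains. Apply the rounding theorem to the remaining edges of positive weight. It gives disjoint blocks that cover all but $4\eta d$ rows. Each block, suitably ordered, has the form (6).

**5. Gluing.** Apply Proposition 3.3 to the curve $z+p$ of each block and to one constant curve for each uncovered row. The order used is at most $(\kappa/B+4\eta)d$, which is at most $k$ for large $d$. Each covered row is within $\sqrt r\,\varepsilon$ of its curve, so $F_k(A)\le rd\,\varepsilon^2$.

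Since $A^TA/d\to I$ in probability, Proposition 3.2 gives $\mathcal E_k(U)\le2d^{-2\beta}$ in case (i), with probability tending to one. As $\ln d\sim\ln k$, letting $\beta$ increase to $1/(r-1-r\alpha)$ proves (i).

In case (ii), let $\Xi$ map the parameters $(p,u)$ of all blocks, together with the constants, to the resulting $d\times r$ matrix. We have written $A$ as the value of $\Xi$ at a point where its differential is onto. Indeed, $\Psi$ is a submersion on $\Omega$, and adding $z$ to $p$ does not change its rank.

Let $\Xi^{\delta'}$ be the corresponding map that evaluates the glued curve $p^{\delta'}$ at the parameters $w_i=g+\delta'_gu_i$, with $u_i=0$ for an uncovered row. By Proposition 3.3 and linearity in the curves, $\Xi^{\delta'}\to\Xi$ in $C^1$ on bounded sets as $\delta'\to0$. The inverse function theorem puts $A$ in the image of $\Xi^{\delta'}$ for small $\delta'$. By Proposition 3.2, $U\subset V_k(w)$ for some $w$. □

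## Proof of Proposition 5.3

The functions $a\mapsto\operatorname{dist}^2(a,p(\mathbb R))$, for $p\in\mathcal P_k$, form a semialgebraic family and hence a VC-subgraph class. They have the integrable envelope $|a|^2$. The uniform law of large numbers for such classes [van der Vaart and Wellner, 1996] and Proposition 3.2 give
$$r\,\mathcal E_k(U)\to\inf_{p\in\mathcal P_k}\mathbb E\operatorname{dist}^2(g,p(\mathbb R))$$
in probability, where $g\sim\mathcal N(0,I_r)$.

For $p=0$ the expectation is $r$. Otherwise divide $p$ by the greatest common divisor of its coordinates. This gives a curve $q$ with no zeros and degree at most $k-1$. The spherical curve $u=q/|q|$ has length at most $\pi(k-1)$, and $p(\mathbb R)$ lies in the union of the lines $\mathbb Ru(t)$. Hence
$$|g|^2-\operatorname{dist}^2(g,p(\mathbb R))\le\sup_t\,(g\cdot u(t))^2 .$$
By Rice's bound, the right side exceeds $s$ with probability at most $ke^{-s/2}$. By (4), its mean is at most $2\ln k+2$. □
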